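# A necessary and sufficient condition on the predictor weights of the extragradient-like method with a small constant step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient-like method evaluates the mapping at a convex combination, with weight $\xi_n\in[0,1]$, of the current point and its projected gradient step. We consider the basic iteration, without viscosity, fixed point or equilibrium terms. We determine all sequences $\{\xi_n\}$ for which a sufficiently small constant step gives weak convergence on every solvable monotone Lipschitz variational inequality in Hilbert space. The condition is that, for some $\theta>1/2$, the sum of $\theta-\xi_n$ over any finite set of indices is bounded above by a fixed affine function of the sum of the logarithms of the gaps of that set. If the condition fails, then for every step size some unconstrained problem in $\ell^2$ has an unbounded orbit. For small steps, the predictor may therefore be skipped independently with any fixed probability below $1/2$. In contrast, a certain schedule that skips only $O(\log^3N)$ of the first $N$ predictors admits no constant step.

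*2020 Mathematics Subject Classification.* 47H05, 47J20, 65K15.

*Key words and phrases.* Variational inequality, monotone mapping, extragradient-like method, weak convergence, switching.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The mapping $A:C\to H$ is monotone and $k$-Lipschitz continuous. We write $VI(C,A)$ for the set of all $x\in C$ such that
$$\langle Ax,y-x\rangle\ge0,\qquad\forall\,y\in C. \tag{1.1}$$

In 1976, Korpelevich [7] proposed the extragradient method
$$y_n=P_C(x_n-\gamma Ax_n),\qquad x_{n+1}=P_C(x_n-\gamma Ay_n).$$
If (1.1) is solvable and $0<\gamma k<1$, it converges weakly to a solution; see [9]. Without the predictor $y_n$, the method diverges already for the rotation of the plane by a right angle.

In 2007, Ceng and Yao [4] gave the predictor a weight. For a contraction $f$ and a nonexpansive mapping $S$ of $C$ into itself, they considered
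$$\begin{cases}y_n=(1-\xi_n)x_n+\xi_nP_C(x_n-\gamma_nAx_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nf(y_n)+\beta_nSP_C(x_n-\gamma_nAy_n).\end{cases}\tag{1.2}$$

**Theorem 1.1** ([4, Theorem 3.1]). *Suppose that $\Omega=\operatorname{Fix}S\cap VI(C,A)$ is nonempty. Let $\gamma_n\in(0,1)$ be summable. Let $\xi_n,\alpha_n,\beta_n\in[0,1]$ satisfy $\alpha_n+\beta_n\le1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then both sequences in (1.2) converge in norm to the fixed point of $P_\Omega f$ exactly when $\{Ax_n\}$ is bounded and $\liminf\langle Ax_n,y-x_n\rangle\ge0$ for every $y\in C$.*

Wang and Gu [12] extended this theorem to generalized mixed equilibrium problems and finite families of nonexpansive mappings. In both papers the weights $\xi_n$ are completely arbitrary. This freedom comes with summable steps and with a criterion that refers to the generated orbit, so it cannot be checked in advance.

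To see what the weights really have to satisfy, we isolate the part of these schemes that involves $A$ and keep the step constant:
$$\begin{cases}x_1\in C,\\ y_n=(1-\xi_n)x_n+\xi_nP_C(x_n-\gamma Ax_n),\\ x_{n+1}=P_C(x_n-\gamma Ay_n),\qquad n\ge1.\end{cases}\tag{$\star$}$$
Thus $\xi_n=1$ gives an extragradient step. The value $\xi_n=0$ skips the predictor and saves one evaluation and one projection.

Several related results involve the number $1/2$. If $C=H$ and $\xi_n\equiv\xi>0$, then $(\star)$ is a relaxed forward-backward-forward method, and the results of Boţ, Sedlmayer and Vuong [2] cover $\xi>1/2$ for small steps. Banert, Upadhyaya and Giselsson [1] treated the Chambolle–Pock method with a constant extrapolation parameter above $1/2$. Very recently, Ou, Themelis and Latafat [10] showed that $1/2$ is the exact threshold for a constant reflection coefficient in the forward-reflected-backward method, the obstruction being a plane rotation.

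On the other hand, Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico [11] switch between projected gradient steps and golden ratio steps by means of tests on the orbit. For prescribed switching, control theory offers sufficient conditions of dwell-time type; see Hespanha and Morse [6]. None of these works characterizes the prescribed sequences of weights that give convergence.

This leads to two questions.

(I) For which sequences $\{\xi_n\}\subset[0,1]$ does some constant step make $(\star)$ converge on every solvable problem (1.1)?

(II) Is it enough that the weights exceed $1/2$ on average, as rotations suggest?

We answer (I) by a necessary and sufficient condition. For a nonempty finite set $E=\{n_1<\dots<n_r\}$ of positive integers, put $n_0=0$ and
$$h(E)=\sum_{j=1}^r\log(n_j-n_{j-1}).$$
We say that $\{\xi_n\}$ *satisfies $G(\theta,K)$* if
$$\sup_E\Big\{\sum_{n\in E}(\theta-\xi_n)-K\,h(E)\Big\}<\infty. \tag{1.3}$$
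Theorem 3.1 shows that $(\star)$ converges weakly on all solvable problems with $\gamma k$ below some positive bound if and only if $G(\theta,K)$ holds for some $\theta\in(1/2,1)$ and $K>0$. The answer to (II) is negative, even when the average weight is $1$ (Corollary 3.4).

## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, and intervals of indices consist of integers. A *run* of a set of integers is a maximal interval contained in it. If $\nu(E)$ is the number of runs of $E$, then
$$\nu(E)\le1+h(E)/\log2, \tag{2.1}$$
because every run after the first begins with a difference $n_j-n_{j-1}\ge2$.

Let $N_C$ be the normal cone mapping of $C$. Recall that $v=P_Cx$ if and only if $x-v\in N_Cv$. The first two lemmas are classical.

**Lemma 2.1** (Rockafellar, Minty). *The operator $M=A+N_C$ is maximal monotone, and $M^{-1}0=VI(C,A)$. Its resolvent $(I+M)^{-1}$ is defined on all of $H$. If $r_n\in Mx_n$, $x_n\rightharpoonup x$ and $r_n\to0$, then $0\in Mx$.*

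**Lemma 2.2** (Opial). *Let $\emptyset\ne\Omega\subset H$. Suppose that $\lim\|x_n-p\|$ exists for every $p\in\Omega$ and that all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

The next lemma assigns to each element of a sparse set its own supply of earlier indices. It is the combinatorial part of the convergence proof.

**Lemma 2.3.** *Let $Q>0$, $\rho=\frac12e^{-Q-1}$ and $\Lambda=8\log(6/\rho)$. Let $\mathcal B\subset\mathbb N$, and suppose that $\Lambda|F|-h(F)$ is bounded above over the nonempty finite sets $F\subset\mathcal B$. Then there are pairwise disjoint finite sets $S_\beta\subset\{i\in\mathbb Z\setminus\mathcal B:i<\beta\}$, for $\beta\in\mathcal B$, such that:*

(i) *$\sum_{i\in S_\beta}(\beta-i)^{-1}\ge Q$;*

(ii) *if $i\in S_\beta$ and $\beta'\in\mathcal B\cap(i,\beta)$, then $S_{\beta'}\subset(i,\beta')$;*

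(iii) *$\min S_\beta\ge2$ for all but finitely many $\beta$.*

*Proof.* Treat the elements $\beta\in\mathcal B$ in increasing order. Go through $i=\beta-1,\beta-2,\dots$ and put into $S_\beta$ every $i$ that belongs neither to $\mathcal B$ nor to an earlier set. Stop as soon as (i) holds. Only finitely many $i<\beta$ are unavailable, so the procedure stops, and the sum in (i) is then less than $Q+1$. In (ii), the index $i$ was available when $\beta'$ was treated and was not taken. This proves (ii).

Put $I_\beta=[\min S_\beta,\beta]$. By (ii), $\beta'\in\mathcal B\cap I_\beta$ implies $I_{\beta'}\subset I_\beta$. Hence any two of these intervals are nested or disjoint. Define
$$V(F)=\Lambda|F|-h(F)+\log\min F .$$
If $\max F<\min F'$, then
$$V(F\cup F')=V(F)+V(F')-\log(\min F'-\max F). \tag{2.2}$$

We claim that for $\beta\in\mathcal B$ and $1\le t\le|I_\beta|$ there is a set $F\subset\mathcal B\cap(\beta-t,\beta]$ with
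$$\beta\in F,\qquad V(F)\ge4\log t+\Lambda/2. \tag{2.3}$$
We use induction on $t$, for all $\beta$ at once. If $t\le6/\rho$, take $F=\{\beta\}$.

Let $t>6/\rho$ and $J=(\beta-t,\beta)$. The maximal sets among $I_{\beta'}\cap J$, $\beta'\in\mathcal B\cap J$, are disjoint intervals
$$(\beta_l-t_l,\beta_l],\qquad l=1,\dots,q,$$
with $\beta_l\in\mathcal B$, $t_l\le|I_{\beta_l}|$ and $t_l<t$. Number them so that $t_1\ge t_2\ge\cdots$, and put $u=\sum t_l$. The other $t-1-u$ points of $J$ were available for $\beta$, so they belong to $S_\beta$. Therefore
$$Q+1>\sum_{a=u+1}^{t-1}\frac1a\ge\log\frac t{u+1}.$$
This gives $u\ge2\rho t-1\ge\rho t$. Let $F_l$ be the set that the induction hypothesis provides for $(\beta_l,t_l)$.

Suppose first that $t_1\ge\rho t/6$. Put $t'=\beta-\beta_1<t$, and let $F'$ be the set provided for $(\beta,t')$. By (2.2),
$$V(F_1\cup F')\ge4\log t_1+4\log t'+\Lambda-\log t'\ge4\log t+\Lambda/2 .$$

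Suppose next that $t_1<\rho t/6$, so that $\sum_{l\ge4}t_l>\rho t/2$. Since $\sum_{l\le t}l^{-1/2}\le2\sqrt t$, some $r\in[4,q]$ satisfies $t_r\ge\frac\rho4\sqrt{t/r}$. Take $F=F_1\cup\dots\cup F_r\cup\{\beta\}$. The $r$ differences joining these $r+1$ pieces have sum at most $t$, so their logarithms have sum at most $r\log(t/r)$. Hence
$$\begin{aligned}V(F)&\ge\Lambda+r\big(4\log t_r+\Lambda/2-\log(t/r)\big)\\&\ge\Lambda+r\big(1+\log(t/r)\big)\\&\ge\Lambda+4\big(1+\log(t/4)\big)\ \ge\ 4\log t+\Lambda/2 .\end{aligned}$$
Here we used $4\log(3/2)>1$ and the fact that $r(1+\log(t/r))$ increases on $(0,t]$. This proves (2.3).

If $\min S_\beta\le1$, we may take $t=\beta$ in (2.3). We obtain a set $F\subset\mathcal B$ with $\Lambda|F|-h(F)\ge3\log\beta$. By hypothesis this is possible for only finitely many $\beta$, which proves (iii). $\square$

The last lemma supplies the divergent examples. If $C=H$ and $\gamma=1$, then $(\star)$ reads
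$$y_n=x_n-\xi_nAx_n,\qquad x_{n+1}=x_n-Ay_n. \tag{2.4}$$
When $A$ is multiplication by a complex number $z$, the $n$th step multiplies by
$$\mu_n(z)=1-z+\xi_nz^2 .$$
We show that one nonlinear mapping can imitate different values of $z$ on different time intervals, at a controlled cost for each change. We regard $\mathbb C^2$ as $\mathbb R^4$.

**Lemma 2.4.** *Let $\{\xi_n\}\subset[0,1]$ and $0<\sigma\le1/100$. Let $0=t_0<t_1<\dots<t_q$ be integers with $t_j-t_{j-1}\ge50$. Let $\zeta_1,\dots,\zeta_q\in\mathbb C$ satisfy $|\zeta_j|\le\sigma$ and $\eta_j:=\frac12\operatorname{Re}\zeta_j>0$. Then there are a strictly monotone $2\sigma$-Lipschitz mapping $A$ on $(\mathbb C^2)^q$ with $A0=0$, and a point $x_1$ with $\|x_1\|\le1$, for which (2.4) gives*
$$\|x_{t_q}\|\ge\prod_{j=1}^q\Big(\frac{\eta_j^2}{10}\prod_{t_{j-1}<n\le t_j}|\mu_n(\zeta_j)|\Big). \tag{2.5}$$

*Proof.* Put $\eta_0=1$ and $Z_j=\operatorname{diag}(\zeta_j-\eta_j,\zeta_j)$. For $w=(w^1,\dots,w^q)$ we shall take
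$$(Aw)^1=Z_1w^1,\qquad(Aw)^j=Z_jw^j-\phi_{j-1}(w^{j-1})e_j\quad(j\ge2),$$
and $x_1=(e_1,0,\dots,0)$. Here $e_j\in\mathbb C^2$ has norm $\sqrt{\eta_{j-1}\eta_j}$, and $\phi_j:\mathbb C^2\to\mathbb R$ is $1$-Lipschitz with $\phi_j(0)=0$.

Every such $A$ is $2\sigma$-Lipschitz and vanishes at $0$. Given $w\ne\tilde w$, put $\tau_j=\sqrt{\eta_j}\,\|w^j-\tilde w^j\|$ and $\tau_0=\tau_{q+1}=0$. Then
$$\langle Aw-A\tilde w,w-\tilde w\rangle\ge\sum_{j=1}^q(\tau_j^2-\tau_{j-1}\tau_j)=\frac12\sum_{j=1}^{q+1}(\tau_j-\tau_{j-1})^2>0 .$$
So $A$ is strictly monotone.

The components $x_n^j,y_n^j$ depend only on $e_1,\dots,e_j$ and $\phi_1,\dots,\phi_{j-1}$. We choose $e_j$ and a number $d_j>0$ inductively so that the following holds.

> $(\mathrm H_j)$ The origin, the points $x_n^j$ with $n\notin\{t_j,t_j+1\}$, and the points $y_n^j$ with $|n-t_j|\ge2$ all lie at distance at least $d_j$ from $y_{t_j}^j$.

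We then set $\phi_j(w)=\max\{0,\,d_j-\|w-y_{t_j}^j\|\}$. Put $d_0=1$. Fix $j$, and write $t=t_{j-1}$, $t'=t_j$, $\zeta=\zeta_j$ and $\eta=\eta_j$.

(a) *The form of the orbit.* For $j\ge2$ and any choice of $e_j$, we have
$$x_n^j=d_{j-1}X_n(Z_j)e_j,\qquad y_n^j=d_{j-1}Y_n(Z_j)e_j,$$
where the polynomials $X_n,Y_n$ satisfy $X_1=0$ and
$$Y_n=(1-\xi_nz)X_n+\xi_n\alpha_n,\qquad X_{n+1}=X_n-zY_n+\alpha_n' .$$
The numbers $\alpha_n=\phi_{j-1}(x_n^{j-1})/d_{j-1}$ and $\alpha_n'=\phi_{j-1}(y_n^{j-1})/d_{j-1}$ lie in $[0,1]$, and $\alpha_t'=1$. By $(\mathrm H_{j-1})$, $\alpha_n=0$ unless $n\in\{t,t+1\}$, and $\alpha_n'=0$ unless $|n-t|\le1$.

For $j=1$ we have $t=0$ and $X_1=1$. The same description applies if we start from $X_0=Y_0=0$, put $\alpha_0'=1$, and let all other $\alpha_n,\alpha_n'$ vanish.

It follows that $X_n=Y_n=0$ for $n<t$, and that
$$Y_n=(1-\xi_nz)X_n,\qquad X_{n+1}=\mu_nX_n\qquad(n\ge t+2). \tag{2.6}$$
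Call $X_t,Y_t,X_{t+1},Y_{t+1},X_{t+2}$ the *initial polynomials*. For $j\ge2$ the first two are
$$X_t=\alpha'_{t-1},\qquad Y_t=\alpha'_{t-1}+\xi_t\alpha_t-\xi_t\alpha'_{t-1}z .$$
The last three have constant term at least $1$. The absolute values of their coefficients have sums at most $5$, $11$ and $17$, respectively. So every nonzero initial polynomial has the form $W=W(0)(1+\sum_{l=1}^4c_lz^l)$ with $W(0)>0$ and $\sum|c_l|\le17$. On the disc $|z|\le1/100$ it satisfies
$$|W(z)|\ge0.83\,W(0),\qquad|W'(z)/W(z)|\le21. \tag{2.7}$$

(b) *Separation.* For a polynomial $W$ without zeros in this disc, put
$$\lambda(W)=\log\frac{|W(\zeta-\eta)|}{|W(\zeta)|}=-\int_0^\eta\operatorname{Re}\frac{W'(\zeta-\tau)}{W(\zeta-\tau)}\,d\tau .$$
The segment of integration lies in the disc, and $\lambda$ is additive on products. On the disc, both $-\mu_n'/\mu_n$ and $1/(1-\xi_nz)$ are within $0.1$ of $1$. Therefore
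$$\lambda(\mu_n)\ge0.9\eta,\qquad0\le\lambda(1-\xi_nz)\le1.1\eta. \tag{2.8}$$

By (2.7), every nonzero initial polynomial has $|\lambda(W)|\le21\eta$. Since $t'-t\ge50$, relations (2.6) and (2.8) give
$$\lambda(Y_{t'})\ge(-21+48\cdot0.9)\eta\ge22\eta .$$
Consequently
$$|\lambda(W)-\lambda(Y_{t'})|\ge0.7\eta \tag{2.9}$$
for every nonzero initial polynomial $W$. By (2.6) and (2.8), inequality (2.9) also holds for $n\ge t+2$ when $W=X_n$ with $n\notin\{t',t'+1\}$, and when $W=Y_n$ with $|n-t'|\ge2$.

Choose $e_j=(e',e'')$ with positive entries, with the prescribed norm, and with $\log(e''/e')=\lambda(Y_{t'})$. The two coordinates of $y_{t'}^j$ then have the same modulus $m>0$. Put $d_j=\eta m/5$.

Any point $(w',w'')$ within distance $d_j$ of $y_{t'}^j$ has nonzero coordinates and satisfies
$$\big|\log|w'/w''|\big|\le\log\frac{1+\eta/5}{1-\eta/5}<0.7\eta .$$
For the point $d_{j-1}W(Z_j)e_j$, the quantity $\log|w'/w''|$ equals $\lambda(W)-\lambda(Y_{t'})$. Hence (2.9) proves $(\mathrm H_j)$.

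(c) *Growth.* Since $e''\ge e'$, we have $e''\ge\sqrt{\eta_{j-1}\eta_j/2}$. Also $|1-\xi_n\zeta|\ge0.99$ and $|\mu_n(\zeta)|\le1.0101$. By (2.6) and (2.7),
$$|Y_{t'}(\zeta)|\ge0.8\prod_{t<n\le t'}|\mu_n(\zeta)| .$$
As $m=d_{j-1}e''|Y_{t'}(\zeta)|$, we obtain
$$d_j\ge d_{j-1}\,\frac{\eta_j\sqrt{\eta_{j-1}\eta_j}}{10}\prod_{t<n\le t'}|\mu_n(\zeta)| .$$
Finally, $\prod_{j=1}^q\sqrt{\eta_{j-1}\eta_j}\ge\prod_{j=1}^q\eta_j$ and $\|x_{t_q}\|\ge\|y_{t_q}\|/(1+2\sigma)\ge d_q$. This gives (2.5). $\square$

## 3. Weak convergence theorems

Call a sequence $\{\xi_n\}\subset[0,1]$ *$s$-admissible* if the sequence $\{x_n\}$ in $(\star)$ converges weakly to a point of $VI(C,A)$ for all $H,C,A,x_1$ with $VI(C,A)\ne\emptyset$ and all $\gamma$ with $0<\gamma k\le s$. Call it *admissible* if it is $s$-admissible for some $s>0$.

**Theorem 3.1.** *A sequence $\{\xi_n\}\subset[0,1]$ is admissible if and only if it satisfies $G(\theta,K)$ for some $\theta\in(1/2,1)$ and $K>0$. More precisely:*

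(a) *For every $s>0$ there are $\theta\in(1/2,1)$ and $K>0$, depending only on $s$, with the following property. If $\{\xi_n\}$ fails $G(\theta,K)$ and $\gamma k=s$, then there is a strictly monotone $k$-Lipschitz mapping $A:\ell^2\to\ell^2$ with $A0=0$ for which $(\star)$, with $C=\ell^2$, has an unbounded orbit.*

(b) *For every $\theta\in(1/2,1)$ and $K>0$ there is $s>0$, depending only on $\theta$ and $K$, such that every sequence satisfying $G(\theta,K)$ is $s$-admissible. Moreover, if $0<\gamma k\le s$ and $p\in VI(C,A)$, then*
$$\sup_n\|x_n-p\|^2+\sum_{n=1}^\infty\|x_n-P_C(x_n-\gamma Ax_n)\|^2\le\Gamma\|x_1-p\|^2, \tag{3.1}$$
*where $\Gamma$ depends only on $\theta$, $K$ and $\{\xi_n\}$.*

*Proof.* Replacing $A$ by $\gamma A$, we may assume that $\gamma=1$.

$(\Longrightarrow)$ We prove (a). Put $\sigma=\min\{s/2,1/100\}$ and $\omega=\sigma/2$. The function
$$\psi(\xi)=\log|1-\mathrm i\omega-\xi\omega^2|=\tfrac12\log\big((1-\xi\omega^2)^2+\omega^2\big)$$
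is concave on $[0,1]$, because $\log(u^2+\omega^2)$ is concave for $u\ge\omega$. We have $\kappa:=\psi(0)-\psi(1)>0$ and $\psi(0)+\psi(1)=\frac12\log(1+\omega^6)$. Hence
$$\psi(\xi)\ge\kappa\big(\tfrac12-\xi\big)+\tfrac14\log(1+\omega^6).$$
By uniform continuity, there are $\eta\in(0,\sigma/4]$ and $\theta\in(1/2,1)$, depending only on $s$, such that
$$\log|\mu_n(2\eta+\mathrm i\omega)|\ge\kappa(\theta-\xi_n),\qquad\forall\,n. \tag{3.2}$$

Let $E=\{n_1<\dots<n_r\}\subset\mathbb N$. Divide $\mathbb N$ into consecutive cells of length $50$, and let $E'$ be the union of the cells that meet $E$. A cell that meets $E$ without being contained in it contains an endpoint of a run of $E$. So $|E'\setminus E|\le100\,\nu(E)$.

Split $[1,\max E']$ into the runs of $E'$ and the complementary intervals, and denote the pieces by $(t_{j-1},t_j]$, $1\le j\le q$. Each has length at least $50$, and $q\le2\nu(E)$. Different complementary intervals lie in different intervals $(n_{i-1},n_i)$. Hence the logarithms of their lengths have sum at most $h(E)$.

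On a run of $E'$, take $\zeta_j=2\eta+\mathrm i\omega$. On a complementary interval of length $\ell$, take $\zeta_j=\sigma/\ell$. The corresponding factor in (2.5) is then at least
$$\frac{\sigma^2}{40\ell^2}\Big(1-\frac\sigma\ell\Big)^\ell\ge\frac{\sigma^2(1-\sigma)}{40\ell^2}.$$
Lemma 2.4 and (3.2) give a finite-dimensional problem with $\|x_1\|\le1$ and
$$\log\|x_{t_q}\|\ge\kappa\sum_{n\in E}(\theta-\xi_n)-2h(E)-c_1\nu(E),$$
where $c_1>0$ depends only on $s$. Put $K=(2+c_1/\log2)/\kappa$. By (2.1),
$$\log\|x_{t_q}\|\ge\kappa\Big\{\sum_{n\in E}(\theta-\xi_n)-Kh(E)\Big\}-c_1. \tag{3.3}$$

Suppose that $G(\theta,K)$ fails. For each $m\in\mathbb N$, (3.3) provides a strictly monotone $s$-Lipschitz mapping $A_m$ on a Euclidean space, with $A_m0=0$. It has an orbit that starts in the unit ball and reaches norm at least $m2^m$. Replace $A_m$ by $w\mapsto2^{-m}A_m(2^mw)$, which scales this orbit by $2^{-m}$.

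The direct sum of the rescaled mappings is a strictly monotone $s$-Lipschitz mapping of $\ell^2$ that vanishes at $0$. The rescaled starting points form an element of $\ell^2$. Its orbit is computed componentwise, so it is unbounded. This proves (a).

$(\Longleftarrow)$ We prove (b) in five steps.

*Step 1. Choice of the constants.* Put
$$\delta=\tfrac12\big(\theta-\tfrac12\big),\qquad\varepsilon=\delta/8,\qquad Q=136/\delta^2,$$
and let $\Lambda$ be as in Lemma 2.3. Choose $L\in\mathbb N$ and then $s>0$ such that
$$\delta L\ge K(\Lambda+\log L),\qquad(1+3s)^{2L}\le1+\varepsilon,\qquad36s\le\varepsilon. \tag{3.4}$$
From now on $A$ is $s$-Lipschitz and $\{\xi_n\}$ satisfies $G(\theta,K)$.

Let $N_j=(j-1)L+1$ and $D_j=[N_j,N_{j+1})$. Denote by $\bar\xi_j$ the mean of $\xi_n$ over $D_j$, and put
$$\mathcal B=\{j\in\mathbb N:\bar\xi_j<\tfrac12+\delta\}.$$
For a nonempty finite set $F\subset\mathcal B$, the set $E=\bigcup_{j\in F}D_j$ satisfies $h(E)\le h(F)+|F|\log L$. Hence
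$$\sum_{n\in E}(\theta-\xi_n)-Kh(E)\ge(\delta L-K\log L)|F|-Kh(F)\ge K\big(\Lambda|F|-h(F)\big).$$
So Lemma 2.3 applies to $\mathcal B$. Fix the sets $S_\beta$ that it provides, and call $\beta\in\mathcal B$ *regular* if $\min S_\beta\ge2$. All but finitely many elements of $\mathcal B$ are regular.

*Step 2. An estimate for one iteration and for one block.* Put $v_n=P_C(x_n-Ax_n)$ and
$$a_n=x_n-v_n,\qquad b_n=x_n-x_{n+1},\qquad r_{n+1}=b_n+Ax_{n+1}-Ay_n .$$
For $n\ge2$, let $R_n=\|r_n\|^2$. The characterization of $P_C$ gives
$$a_n-Ax_n\in N_Cv_n,\qquad b_n-Ay_n\in N_Cx_{n+1},\qquad r_{n+1}\in Mx_{n+1}. \tag{3.5}$$
Since $x_n-y_n=\xi_na_n$ and $y_n-x_{n+1}=b_n-\xi_na_n$, we have
$$\begin{gathered}\|b_n-a_n\|\le\|Ay_n-Ax_n\|\le s\|a_n\|,\\ \|y_n-x_{n+1}\|\le2\|a_n\|,\qquad\|r_{n+1}-b_n\|\le2s\|a_n\|.\end{gathered} \tag{3.6}$$
Also $x_{n+1}=P_C(x_{n+1}+r_{n+1}-Ax_{n+1})$. As $P_C$ is nonexpansive,
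$$\|a_{n+1}\|\le\|r_{n+1}\|\le(1+3s)\|a_n\|,\qquad n\ge1. \tag{3.7}$$

Let $n\ge2$ and $w\in Mz$. Since $y_n\in C$, we have
$$\langle Ay_n,y_n-z\rangle\ge\langle Az,y_n-z\rangle\ge\langle w,y_n-z\rangle .$$
Together with (3.5), this yields
$$\begin{aligned}\|x_{n+1}-z\|^2&=\|x_n-z\|^2-\|b_n\|^2-2\langle b_n,x_{n+1}-z\rangle\\&\le\|x_n-z\|^2-\|b_n\|^2-2\langle Ay_n,x_{n+1}-z\rangle\\&\le\|x_n-z\|^2-\|b_n\|^2-2\langle w,y_n-z\rangle+2\langle Ay_n,y_n-x_{n+1}\rangle .\end{aligned}$$

Now $y_n-x_{n+1}=(1-\xi_n)(x_n-x_{n+1})+\xi_n(v_n-x_{n+1})$. By (3.5)–(3.7),
$$\begin{gathered}\langle Ax_n,x_n-x_{n+1}\rangle\le\langle r_n,b_n\rangle\le\tfrac12(R_n+\|b_n\|^2),\\ \langle Ax_n,v_n-x_{n+1}\rangle\le\langle a_n,b_n-a_n\rangle\le sR_n,\\ \langle Ay_n-Ax_n,y_n-x_{n+1}\rangle\le2sR_n,\\ R_{n+1}-\|b_n\|^2\le2s\|a_n\|(\|r_{n+1}\|+\|b_n\|)\le12sR_n .\end{gathered}$$
Combining these inequalities, we obtain
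$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\langle w,y_n-z\rangle+g_n, \tag{3.8}$$
where
$$g_n=(1-\xi_n)R_n-\xi_nR_{n+1}+18sR_n .$$

For $j\ge2$, put $u_j=R_{N_j}$. By (3.4) and (3.7), we have $u_{j+1}\le(1+\varepsilon)u_j$, and for $n\in D_j$,
$$R_n\le(1+\varepsilon)u_j,\qquad R_{n+1}\ge\frac{u_{j+1}}{1+\varepsilon}\ge u_{j+1}-\varepsilon u_j. \tag{3.9}$$
Thus the mean of $g_n$ over $D_j$ is at most $(1-\bar\xi_j+3\varepsilon)u_j-\bar\xi_ju_{j+1}$. Use $\bar\xi_j\ge\frac12+\delta$ if $j\notin\mathcal B$. Use $\bar\xi_j\ge0$ and $u_{j+1}\le(1+\varepsilon)u_j$ if $j\in\mathcal B$. In both cases,
$$\frac1L\sum_{n\in D_j}g_n\le\frac12(u_j-u_{j+1})-\frac\delta2u_j+2u_j\mathbf 1_{\mathcal B}(j). \tag{3.10}$$

*Step 3. We show that for $2\le i<j$,*
$$\frac12u_j+\frac\delta4\sum_{l=i}^{j-1}u_l\le\Big(\frac12+\frac8\delta(j-i)\Big)u_i+2\sum_{l\in\mathcal B\cap[i,j)}u_l. \tag{3.11}$$

We compare the orbit with a proximal point sequence started at time $N_i$. Put $z_{N_i}=x_{N_i}$ and $w_{N_i}=r_{N_i}$. For $n\ge N_i$, define
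$$z_{n+1}=(I+M)^{-1}z_n,\qquad w_{n+1}=z_n-z_{n+1}.$$
Then $w_n\in Mz_n$. Monotonicity gives $\langle w_n-w_{n+1},w_{n+1}\rangle\ge0$, so $\|w_n\|^2\le u_i$ for all $n\ge N_i$. Moreover,
$$\|x_n-z_{n+1}\|^2\le\|x_n-z_n\|^2+2\langle w_{n+1},x_n-z_{n+1}\rangle .$$
Taking $(z,w)=(z_{n+1},w_{n+1})$ in (3.8), we get
$$\|x_{n+1}-z_{n+1}\|^2\le\|x_n-z_n\|^2+2\langle w_{n+1},x_n-y_n\rangle+g_n. \tag{3.12}$$
For $n\in D_l$, (3.7) and (3.9) give
$$2\langle w_{n+1},x_n-y_n\rangle\le2\sqrt{2u_iu_l}\le\frac\delta4u_l+\frac8\delta u_i .$$
Sum (3.12) over $N_i\le n<N_j$, divide by $L$, and use (3.10). Since $x_{N_i}=z_{N_i}$, this proves (3.11).

*Step 4. We show that every regular $\beta$ satisfies*
$$u_\beta\le\frac\delta8\sum_{i\in S_\beta}u_i. \tag{3.13}$$

Assume that (3.13) holds for all smaller regular indices, and let $i\in S_\beta$. Then $i\ge2$ and $i\notin\mathcal B$. By Lemma 2.3(ii), every $\beta'\in\mathcal B\cap(i,\beta)$ is regular, with $S_{\beta'}\subset(i,\beta)$. These sets are disjoint, so the induction hypothesis gives
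$$\sum_{l\in\mathcal B\cap[i,\beta)}u_l\le\frac\delta8\sum_{l=i}^{\beta-1}u_l .$$
Inserting this into (3.11) with $j=\beta$, we obtain
$$\frac{u_\beta}{\beta-i}\le\frac{17}\delta u_i,\qquad\forall\,i\in S_\beta .$$
Summation over $S_\beta$ and Lemma 2.3(i) give $Qu_\beta\le\frac{17}\delta\sum_{i\in S_\beta}u_i$. By the choice of $Q$, this is (3.13).

*Step 5. Convergence.* Let $p\in VI(C,A)$. Take $(z,w)=(p,0)$ in (3.8), sum over $D_2,\dots,D_N$, and use (3.10):
$$\frac\delta2\sum_{j=2}^Nu_j\le\frac1L\|x_{L+1}-p\|^2+\frac12u_2+2\sum_{\beta\in\mathcal B\cap[2,N]}u_\beta .$$
By (3.13) and the disjointness of the sets $S_\beta$, the regular indices contribute at most $\frac\delta4\sum_{j=2}^Nu_j$ to the right-hand side. The other indices belong to a fixed finite set and satisfy $u_\beta\le2^\beta u_2$.

Since $p=P_C(p-Ap)$, we have $\|a_1\|\le3\|x_1-p\|$. By (3.6) and (3.7), the numbers $u_2$ and $\|x_n-p\|^2$, $n\le L+1$, are at most a constant depending on $L$ times $\|x_1-p\|^2$. Letting $N\to\infty$ and using (3.9), we conclude that
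$$\sum_{n=2}^\infty R_n\le\Gamma_1\|x_1-p\|^2, \tag{3.14}$$
where $\Gamma_1$ depends only on $\theta$, $K$ and $\{\xi_n\}$.

Inequality (3.8) also gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2R_n,\qquad n\ge2 .$$
Together with (3.7) and (3.14), this proves (3.1) and shows that $\lim\|x_n-p\|$ exists. Finally, $r_n\in Mx_n$ and $r_n\to0$. By Lemmas 2.1 and 2.2, $\{x_n\}$ converges weakly to a point of $VI(C,A)$. $\square$

We now apply Theorem 3.1 to particular schedules. The first consequence concerns averages.

**Corollary 3.2.** *Let $\{\xi_n\}\subset[0,1]$.*

(i) *If $\inf_{m\ge0}\frac1L\sum_{n=m+1}^{m+L}\xi_n>\frac12$ for some $L\in\mathbb N$, then $\{\xi_n\}$ is admissible.*

(ii) *If $\{\xi_n\}$ is admissible, then $\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\xi_n>\frac12$.*

*In particular, a periodic sequence is admissible if and only if its mean exceeds $1/2$.*

*Proof.* In (i), choose $\theta\in(1/2,1)$ below the infimum. The sum of $\theta-\xi_n$ over any interval is then at most $L$, so (2.1) gives $G(\theta,L/\log2)$. For (ii), apply (1.3) to $E=\{1,\dots,N\}$, for which $h(E)=0$. $\square$

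Random schedules may skip the predictor arbitrarily many times in a row. Nevertheless, one step bound and one event of probability one serve all problems.

**Corollary 3.3.** *For every $m\in(1/2,1]$ there is $s>0$ with the following property. If $\xi_1,\xi_2,\dots$ are independent random variables in $[0,1]$ with $\mathbb E\xi_n\ge m$, then $\{\xi_n\}$ is almost surely $s$-admissible.*

*Proof.* Put $\theta=\frac12(m+\frac12)$ and $\tau=m-\theta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\tau(\theta-\xi_n)}\le1-\tau^2+\tau^2\theta^2=:\chi<1 .$$
Choose $K$ so large that $\chi\sum_{l\ge1}l^{-\tau K}<1$. Parametrizing each finite set by its successive differences, we obtain
$$\mathbb E\sum_E\exp\Big(\tau\Big\{\sum_{n\in E}(\theta-\xi_n)-Kh(E)\Big\}\Big)\le\sum_{r\ge1}\Big(\chi\sum_{l\ge1}l^{-\tau K}\Big)^r<\infty .$$
So $G(\theta,K)$ holds almost surely, and Theorem 3.1(b) applies. $\square$

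The next result answers Question (II). It also shows that, at a fixed small step, a run of skipped predictors must be balanced by exponentially many extragradient steps.

**Corollary 3.4.**

(i) *Let $m_j$ be integers with $0\le m_j\le2^{j-1}$. Put $\xi_n=0$ if $2^j\le n<2^j+m_j$ for some $j\in\mathbb N$, and $\xi_n=1$ otherwise. Then $\{\xi_n\}$ is admissible if and only if $m_j=O(j)$.*

(ii) *There is an absolute constant $s_0>0$, and for each $s\in(0,s_0]$ there is $c>0$, such that the following holds for all $\ell,m\in\mathbb N$. The periodic sequence consisting of $\ell$ ones followed by $m$ zeros is $s$-admissible if $\ell\ge3^m$. It is not $s$-admissible if $\ell+1<e^{cm}$.*

*Proof.* Consider any sequence of zeros and ones whose $j$th run of zeros has finite length $m_j$ and is immediately preceded by $\ell_j$ ones. We first show that it satisfies $G(3/4,K)$ if
$$\tfrac34m_j\le\min\{\ell_j/4,\ K\log(\ell_j+1)\}\quad\text{for all large }j. \tag{3.15}$$

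Suppose that $E$ meets the $j$th run and contains $r$ of the preceding $\ell_j$ ones. Consider the $r+1$ differences in $h(E)$ that end at these $r$ elements and at the first element of $E$ in the run. They are positive integers with sum at least $\ell_j+1$, so their product is at least $\ell_j+1-r$. The run and the preceding ones therefore contribute at most
$$\tfrac34m_j-\tfrac r4-K\log(\ell_j+1-r)$$
to the expression in (1.3). This is convex in $r\in[0,\ell_j]$, and by (3.15) it is nonpositive at both endpoints for large $j$. Finitely many runs make a bounded contribution, and all remaining terms are nonpositive. So $G(3/4,K)$ holds.

(i) For $j\ge2$, the index $2^j$ is immediately preceded by at least $2^{j-2}$ ones. If $m_j=O(j)$, then (3.15) holds for some $K$. Conversely, applying (1.3) to the nonempty sets $E=[2^j,2^j+m_j)$ gives $\theta m_j\le Kj\log2+O(1)$.

(ii) If $\ell\ge3^m$, then (3.15) holds with $K=1$. Let $s_0$ be the bound of Theorem 3.1(b) for $\theta=3/4$ and $K=1$. For the second assertion, let $\theta,K$ be the constants of Theorem 3.1(a) for $s$, and put $c=\theta/K$. If $E$ consists of the first $r$ runs of zeros, the expression in (1.3) equals $r(\theta m-K\log(\ell+1))$. This is unbounded above when $\ell+1<e^{cm}$. $\square$

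**Remark 3.1.** In Corollary 3.4(i), take $m_j=j^2$ for $j\ge7$ and $m_j=0$ otherwise. All but $O(\log^3N)$ of the first $N$ iterations are then Korpelevich steps. Nevertheless, for every constant step there is a strictly monotone problem in $\ell^2$ with an unbounded orbit.

Unconstrained linear problems cannot detect this failure. Suppose that the mean of $\xi_1,\dots,\xi_N$ is at least $\frac12+\delta$ for all large $N$, where $\delta>0$. Uniformly in $n$,
$$\log|\mu_n(z)|=-\operatorname{Re}z+\big(\xi_n-\tfrac12\big)\big(2(\operatorname{Re}z)^2-|z|^2\big)+O(|z|^3).$$
For small $s$ and large $N$, it follows that $|\mu_1\cdots\mu_N|\le1$ on the half-disc $\{\operatorname{Re}z\ge0,\ |z|\le s\}$. If $A$ is linear and monotone and $\gamma k\le s$, this half-disc contains the numerical range of the complexification of $\gamma A$. By Crouzeix's theorem [5], the norm of a polynomial in a bounded Hilbert space operator is at most $11.08$ times the supremum of its modulus on the numerical range. Hence all orbits of such problems are bounded.

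**Remark 3.2.** Theorem 3.1 relates to earlier work as follows.

(i) In contrast with [4, 12], the step is constant, and the necessary and sufficient condition involves only the parameters. The theorem concerns the basic iteration $(\star)$ and weak convergence. It makes no assertion about the full viscosity schemes of those papers.

(ii) The threshold $1/2$ for constant parameters appears for related methods in [1, 2, 10]. Theorem 3.1 treats arbitrary sequences of weights, for which linear examples no longer determine the answer.

(iii) The use of the norm of an element of $Ax_n+N_Cx_n$ follows the tangent residual of Cai, Oikonomou and Zheng [3]. Viewing extragradient steps as approximate proximal steps is also a known idea; see [8]. Here a proximal sequence is restarted at each block to obtain (3.11).

(iv) The step bound in (3.4) has not been optimized. The unbounded orbits are constructed in $\ell^2$. In finite dimensions, (3.3) shows that (1.3) is necessary for an estimate of the form (3.1) with $\Gamma$ independent of the problem and of the dimension. We do not claim that it is necessary for convergence on each individual finite-dimensional problem.
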